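# Hiding the Cover-Up: How Many Relations Does It Take to Conceal One?

Claude

*Autonomous unpublished manuscript*

## Abstract

A relationship can be hidden from local link prediction by unfriending mutual friends. However, every unfriended contact becomes an undeclared relationship too, and a seeker who predicts and confirms it may be led back to the secret. We ask how many links must be withheld if all of them are to stay hidden from a seeker who can repeatedly check any pair with more than $t$ common neighbours.

For $t=0$, a smallest such *cover-up* can be computed in polynomial time if only the ends of the secret link act. With one accomplice, the problem is NP-complete.

Our main results concern large Erdős–Rényi networks with average degree $d$, in which the expected number $\lambda$ of mutual friends is held fixed. For every fixed $t$, the cost of hiding a given link has a discontinuous transition at an explicit value $\lambda_t$. Below it, the cost is bounded in probability. Above it, the cost is either bounded or of order $d$. For $t=0$, where $\lambda_0\approx2.455$, we find the leading constant. Above the threshold, with limiting probability greater than $0.71$, the cost is $(c(\lambda)+o(1))d$ with $c(\lambda)>0.82$, even if the whole network cooperates.

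## Introduction

Waniek et al. [1] studied how individuals can rewire a network so that their undeclared relationships escape link prediction. They proved that doing so optimally is hard for nine local similarity indices, and proposed two heuristics. The more effective one, Closed-Triad-Removal (CTR), withdraws links to the mutual friends of a secret pair.

Withdrawing a link does not end the friendship behind it. It creates another undeclared relationship, which is just what the seeker is looking for. Take four mutual friends $w,x,u,v$, where $(w,x)$ is secret. Once $(w,u)$ and $(x,v)$ are withdrawn, $w$ and $x$ have no common neighbour. But $w$ and $u$ still have one. A seeker who checks and restores $(w,u)$ then finds $(w,x)$. So the withdrawn links need protection as well, which calls for further withdrawals. Our question is whether this cascade stops, and what it costs when it does not.

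Later work analysed optimal deletion attacks [2], the removal of all common neighbours of given target pairs [3], and seekers who can make some queries reliable [4]. In those models the links to be hidden are fixed in advance. To our knowledge, the requirement that the deleted links stay hidden too has not been studied.

Our seeker runs a version of weak saturation. In random graphs, that literature asks how few links can generate all the others [5, 6]. We ask how few must be erased to stop one link from being generated. For $t=0$, the erased links form a *stopping set* [7] of the triangles.

The closest results concern *independent* random constraints. Our constant $\lambda_t$ is the $(t+2)$-core threshold of random 3-uniform hypergraphs [8], and $\lambda_0$ is also the collapsibility threshold of random 2-complexes [9]. The recursion for our bounded costs at $t=0$ is that of Montanari and Semerjian for random linear equations [10]. For such equations, Achlioptas and Molloy [11] and Ibrahimi et al. [12] proved a gap between small changes to a solution and changes to a constant fraction of all variables.

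The triangles of a random network are not independent. Their branching structure is known from clique percolation [13], and Newman [14] discusses the difficulty of transferring core arguments to them. Here the dependence changes the answer: an expensive cover-up involves $\Theta(\sqrt n)$ of the $\Theta(n^{3/2})$ links. We prove a gap at this scale. For $t=0$ we also determine the leading constant, and show that most of the cost falls on a single person.

## Results

### Theoretical Analysis

Let $G=(V,E)$ be the network of *true* relationships, including the secret link $e=(w,x)$. Fix an integer $t\ge0$. Call $S\subseteq E$ *safe* if the ends of every link in $S$ have at most $t$ common neighbours in $(V,E\setminus S)$. For $t=0$, this says that no triangle has exactly one link in $S$. Equivalently, none of the nine local indices of [1] gives a positive score to a link in $S$.

The seeker starts from the declared network, checks the pairs with more than $t$ common neighbours, restores those that are true links, and repeats. The links that are never restored form a safe set. Conversely, if a safe set is withheld, none of its links can be the first of them to be restored. So $e$ stays hidden exactly when it lies in a safe set of withheld links. Fake links cannot help, since they only add common neighbours.

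**Definition 1 (Cover-Up).** A *cover-up* is a safe set containing $e$, and $\mathrm{cost}_t$ is the smallest size of one. An instance of the Cover-Up problem is a tuple $(G,e,t,W,b)$, with a coalition $W\subseteq V$ and a budget $b$. The question is whether there is a cover-up of at most $b$ links, each with an end in $W$.

**Theorem 1.** *For $t=0$, Cover-Up is solvable in polynomial time when $W=\{w\}$ or $W=\{w,x\}$. It is NP-complete when $W$ consists of $w$, $x$ and one other node, and also when $W=V$.*

### Cover-Ups in Random Networks

Fix $\lambda>0$, and put $p=\sqrt{\lambda/n}$ and $d=np$. Let $G$ be the Erdős–Rényi network $G(n,p)$, conditioned to contain a given link $e$. Limits are taken as $n\to\infty$. The model may be read as one community in a larger network, since outside links that form no triangle with a link of the community do not affect the cost.

Define
$$\psi(\mu)=\Pr(\mathrm{Poisson}(\mu)>t),\qquad \lambda_t=\min_{\mu>0}\frac{\mu}{\psi(\mu)^2}.$$
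Thus $\lambda_0\approx2.455$ and $\lambda_1\approx4.66$. Let $a$ be the largest solution of $a=\psi(\lambda a^2)$ in $[0,1]$. It is zero below $\lambda_t$ and jumps to a positive value at $\lambda_t$. The random variable $\kappa\in\{1,2,\dots,\infty\}$ and the constant $c=c(\lambda)$ are defined in *Materials and Methods*.

**Theorem 2.** *Fix $t\ge0$ and $\lambda>0$ in the above model.*

*(a) For every $j\ge1$, $\Pr(\mathrm{cost}_t=j)\to\Pr(\kappa=j)$, and these limits add up to $1-a$. In particular, the cost is bounded in probability if $\lambda<\lambda_t$.*

*(b) If $\lambda>\lambda_t$, there is $\varepsilon>0$ such that $\Pr(\varepsilon d\le \mathrm{cost}_t\le2d)\to a$.*

**Theorem 3.** *In the same model, let $t=0$ and $\lambda>\lambda_0$. For every $\delta\in(0,1/2)$, the probability that both of the following hold tends to $a$:*

- *$|\mathrm{cost}_0-cd|\le\delta d$;*
- *every cover-up of at most $2d$ links contains at least $(a-\delta)d$ links at a single node.*

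*Moreover, $a>0.71$ and $c\ge1-e^{-\lambda a}>0.82$.*

### The Value of Accomplices

Let $t=0$. Write $L_v$ for the *ego network* of $v$, that is, the network induced on its neighbourhood $N(v)$. Acting alone, $w$ must unfriend the whole component of $x$ in $L_w$ (Section S3).

In our model, $L_w$ is a random graph with average degree tending to $\lambda$. For $\lambda>1$, let $\theta>0$ solve $\theta=1-e^{-\lambda\theta}$. With limiting probability $\theta$, the node $x$ lies in the giant component, and $w$ pays $(\theta+o(1))d$. This gives three regimes.

- For $\lambda<1$, a lone evader pays a bounded cost.
- For $1<\lambda<\lambda_0$, a lone evader may pay order $d$, but a bounded number of accomplices makes the cost bounded.
- For $\lambda>\lambda_0$, most links cost order $d$ whoever helps. For these links, acting alone is asymptotically within a factor $\theta/c<1.22$ of the optimum.

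## Materials and Methods

### The Cost of a Bounded Cascade

Locally, a link lies in $\mathrm{Poisson}(\lambda)$ triangles, each of their other links lies in $\mathrm{Poisson}(\lambda)$ further triangles, and so on. Let $\kappa$ be the smallest size of a cover-up of the root in this branching structure (Section S1). For $t=0$ it satisfies
$$\kappa\overset{d}{=}1+\sum_{i=1}^{\mathrm{Poisson}(\lambda)}\min(\kappa_i,\kappa_i'),$$
where the $\kappa_i,\kappa_i'$ are independent copies of $\kappa$. For general $t$, the $t$ largest summands are dropped.

### The Cost of an Unbounded Cascade

Let $t=0$ and $\lambda>\lambda_0$. We will show that an unbounded cascade eventually takes over an ego network. Its owner can keep a group of friends only by covering up every link between that group and the friends who were dropped.

Let $\mathcal T$ be a Galton–Watson tree with $\mathrm{Poisson}(\lambda(1-a))$ offspring. It is finite by Lemma 1. Give each edge a weight distributed as $\kappa$. Give each node $\mathrm{Poisson}(\lambda a(1-a))$ *anchors*, each with a weight distributed as $\kappa$ conditioned to be finite. All these choices are independent. Anchors represent links to friends who must be dropped.

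The *gain* of a node set $Y$ is $|Y|$ minus the total weight of the anchors at $Y$ and of the edges leaving $Y$. Let $g(\mathcal T)\ge0$ be the largest gain, and define
$$c=1-(1-a)\,\mathbb E\big[g(\mathcal T)/|\mathcal T|\big].$$

Weights are at least 1, so $g(\mathcal T)$ is at most the number of nodes without an anchor. Since $1-a=e^{-\lambda a^2}$, we get
$$c\ge1-(1-a)e^{-\lambda a(1-a)}=1-e^{-\lambda a}.$$
At $\lambda_0$ we have $a=0.715\ldots$ and $\lambda a=1.756\ldots$, and both increase with $\lambda$. This proves the last sentence of Theorem 3.

## Conclusion

Against a seeker who confirms predictions and repeats them, withdrawn links need as much protection as the original secret. In Erdős–Rényi communities, this protection costs either a bounded number of links or a constant fraction of somebody's friends, and the second outcome appears abruptly. Our results are asymptotic and have not been tested on empirical networks. The leading constant for $t\ge1$ and the size of expensive cover-ups at $\lambda=\lambda_t$ remain open.

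## Organization of the Appendix

- **Section S1** introduces triangle trees.
- **Section S2** compares them with the random network.
- **Sections S3, S4 and S5** prove Theorems 1, 2 and 3.

## S1 Triangle Trees

A *triangle tree* grows from a root link by repeatedly choosing a link $(u,u')$ and adding a new node $z$ adjacent to both ends. The new triangle *belongs* to $(u,u')$, and $(u,z)$ and $(u',z)$ are *children* of that link. The root has generation 0. In the *random triangle tree*, an independent $\mathrm{Poisson}(\lambda)$ number of triangles belongs to each link.

A *plan* is a set $P$ of links that contains the root and is closed under taking parents, such that each link of $P$ has a child in $P$ in all but at most $t$ of its triangles. A plan is safe in the tree. If the tree is a subnetwork of $G$, every safe set of $G$ containing the root contains a plan. Let $\kappa$ be the smallest size of a plan.

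Every link is *0-deep*. A link is *$(r+1)$-deep* if more than $t$ of its triangles have two $r$-deep children. By induction, $(r+1)$-deep links are $r$-deep. Let $a_r$ be the probability that the root of the random tree is $r$-deep. Then $a_0=1$ and $a_{r+1}=\psi(\lambda a_r^2)$, so $a_r$ decreases to $a$.

**Lemma 1.**

*(a) $\Pr(\kappa=\infty)=a$. Also, $\min(\kappa,R)$ is unchanged if the tree is cut after generation $R$.*

*(b) $a>0$ if and only if $\lambda\ge\lambda_t$. If $\lambda>\lambda_t$, then $2\lambda a\,\psi'(\lambda a^2)<1$.*

*(c) If $t=0$ and $\lambda>\lambda_0$, then $\lambda a>1$, $a>1/2$ and $\lambda(1-a)<1$.*

*Proof.* (a) By induction on $r$, every plan of an $r$-deep root has more than $r$ links, and a root that is not $r$-deep has a finite plan. The second claim holds because a plan with fewer than $R$ links does not reach generation $R$.

(b) Positive fixed points correspond, through $\mu=\lambda a^2$, to solutions of $\lambda=\mu/\psi(\mu)^2$. Since $\psi'(\mu)=e^{-\mu}\mu^t/t!$, the ratio
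$$\frac{\psi(\mu)}{\mu\psi'(\mu)}=\sum_{j\ge0}\frac{t!\,\mu^j}{(t+1+j)!}$$
increases strictly from $1/(t+1)$ to infinity. The function $\mu/\psi(\mu)^2$ decreases while this ratio is below 2, and then increases to infinity. For $\lambda>\lambda_t$, the ratio therefore exceeds 2 at the largest solution. This is the stated inequality.

(c) We have $\lambda a^2=-\ln(1-a)>a$, so $\lambda a>1$. Part (b) reads $2\lambda a(1-a)<1$. This gives $a>1/2$, and then $\lambda(1-a)<1$. ∎

## S2 Exploring the Network

An exploration maintains a set $U$ of *used* nodes. It starts in one of two ways.

- *From $e$:* condition on $e$, take it as the root, and set $U=\{w,x\}$.
- *Around $v$:* in unconditioned $G(n,p)$, reveal $N(v)$ and $L_v$. Take all links of $L_v$ as roots, and set $U=N(v)\cup\{v\}$.

To *process* a link, reveal all unused common neighbours of its ends and add them to $U$. This grows a triangle tree on each root, and these trees share no links.

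Each link is processed at most once, and siblings are ordered by their labels. The next link to process is determined by the starting data and the numbers of triangles found so far. The *record* is the list $(k_1,\dots,k_Q)$ of these numbers. It determines the final size $|U|$ and the largest number $\Delta$ of processed links at one node. A link is *known* if it was revealed at the start or lies in one of the trees.

**Lemma 2.**

*(a) Given the starting data, a record has probability at most*
$$\exp\!\Big(\lambda Q\big(|U|/n+\Delta p+Qp^2\big)\Big)\prod_{i=1}^Q\frac{e^{-\lambda}\lambda^{k_i}}{k_i!}.$$

*(b) Condition on the whole outcome of the exploration. Consider a processed link whose ends meet $\ell$ known links in total. It lies in a triangle with a link that is not known with probability at most $|U|p^2+\ell p$.*

*Proof.* (a) The discovered nodes can be labelled in at most $\prod n^{k_i}/k_i!$ ways. For each labelling, the new links are present with probability $\prod p^{2k_i}$.

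In addition, no node outside the final $U$ may be adjacent to both ends of a processed link. These conditions are independent of each other and of the new links. At most $\Delta Q$ pairs of processed links share a node. By Bonferroni's inequality, each condition therefore fails with probability
$$\pi\ge Qp^2-\Delta Qp^3-Q^2p^4.$$
The claim follows from $(1-\pi)^{n-|U|}\le e^{-\pi(n-|U|)}$ and $np^2=\lambda$.

(b) The outcome says that the known links are present and that the other pairs satisfy a decreasing event. By Harris's inequality, any $j$ other pairs are all links with conditional probability at most $p^j$. The third node of any triangle on a processed link lies in $U$. Sum over that node. ∎

We write "polylog" for a quantity bounded by a fixed power of $\log n$. The following hold with probability $1-n^{-\omega(1)}$, and hence also after conditioning on $e$.

- **(T1)** Every pair has at most $\log n$ common neighbours, and every degree is within $d^{2/3}$ of $d$.
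- **(T2)** Given $r$ and $\gamma>0$, let $\varepsilon>0$ be small enough. Then, in every $L_v$, any set of at most $\varepsilon d+2$ nodes has at most $\gamma d$ nodes within distance $r$ of it.

Property (T1) follows from binomial tail bounds. For (T2), it suffices to treat $r=1$ and iterate. Given $N(v)$ of typical size, there are $e^{O(\varepsilon\log(1/\varepsilon))d}$ sets to consider. The number of links of $L_v$ meeting one of them is binomial with mean at most $3\lambda\varepsilon d$. It exceeds $\gamma d/2$ with probability at most $(6e\lambda\varepsilon/\gamma)^{\gamma d/2}$. For small $\varepsilon$, the union bound is $e^{-\Omega(d)}$.

## S3 Proof of Theorem 1

For $u\in W$, a *block* of $u$ is the set of links from $u$ to one component of $L_u-W$. The triangles with exactly one node in $W$ require precisely that each block be withheld entirely or not at all. So for $W=\{w\}$, the optimum is the block containing $e$.

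For $W=\{w,x\}$, each remaining triangle $wxz$ requires one of the two blocks containing $(w,z)$ and $(x,z)$. This is weighted vertex cover in a bipartite graph, which is solved by a minimum cut.

Membership in NP is clear. For hardness we reduce from Vertex Cover, which also underlies the fixed-target problem of [3]. Let $(J,k)$ be an instance. We may assume that $J$ comes with a proper 3-colouring, since subdividing an edge twice raises the optimum by exactly one. Add two separate three-vertex paths, coloured $(2,1,3)$ and $(1,2,3)$, and call their four ends *heavy*. Build $G$ as follows.

- Start with a triangle on $W=\{w_1,w_2,w_3\}$, and let $e=(w_1,w_2)$.
- For each vertex $\alpha$ of colour $i$, add a node $y_\alpha$ adjacent to $w_i$.
- For each edge $\alpha\beta$ with colours $i,j$, add a node adjacent to $w_i,w_j,y_\alpha,y_\beta$.

The blocks correspond to the vertices $\alpha$. Let $B$ be the largest block size, and put $b=3+(k+2)B$. By adding nodes adjacent only to $w_i$ and $y_\alpha$, pad the heavy blocks to size $b+1$ and all others to size $B$.

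A cover-up within budget contains no heavy block. Since it contains $e$, it must contain the middle blocks of both paths. These in turn force $(w_1,w_3)$ and $(w_2,w_3)$. Once all three links inside $W$ are withheld, safety says exactly that the chosen blocks form a vertex cover. So a cover-up within budget exists if and only if $J$ has a vertex cover of size at most $k$.

For the coalition $V$, take each link with no end in $\{w_1,w_2,w_3\}$ and add $b+1$ new nodes adjacent only to its ends. A safe set containing such a link exceeds the budget. Hence a cover-up within budget restricts to a solution of the previous instance. Conversely, solutions of that instance remain safe. ∎

## S4 Proof of Theorem 2

Part (a) is a local statement. For part (b), we must follow the cascade far beyond bounded depth, against evaders who see the whole network. We require them to respond only to triangles in which both options look expensive. This leaves few enough strategies for a union bound.

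Fix $r$, and call a triangle *binding* if both its children are $r$-deep. A *selection* is a set $P$ of links built from the root as follows. For each link of $P$ with $k$ binding triangles, choose $\max(k-t,0)$ of them and add one child from each. Let $Q(P)$ count the links that are in $P$ or at most $r$ generations below a link of $P$.

**Lemma 3.** *If $\lambda>\lambda_t$, there are $r$ and $\eta>0$ such that, in the random triangle tree,*
$$\mathbb E\sum_{P\text{ a finite selection}}e^{\eta Q(P)}<\infty.$$

*Proof.* By Lemma 1(b), choose $\zeta>1$ with $2\zeta\lambda a\psi'(\lambda a^2)<1$. Let
$$y_h=\mathbb E\Big[\mathbf 1\{\text{the root is }r\text{-deep}\}\sum_P\zeta^{|P|}\Big],$$
where the sum is over selections contained in generations $0,\dots,h-1$. Thus $y_0=0$.

The number $k$ of binding triangles of the root is Poisson with mean $\mu=\lambda a_r^2$. The root is $r$-deep with $k\le t$ with probability $a_r-a_{r+1}$. If $k>t$, the root is automatically $r$-deep, and each chosen triangle contributes an independent factor of mean $2y_h/a_r$. Hence
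$$\begin{aligned}
y_{h+1}&=\zeta\Big[a_r-a_{r+1}+\sum_{k>t}\frac{e^{-\mu}\mu^k}{k!}\binom kt\Big(\frac{2y_h}{a_r}\Big)^{k-t}\Big]\\
&=\zeta\Big[a_r-a_{r+1}+\psi'(\lambda a_r^2)\big(e^{2\lambda a_ry_h}-1\big)\Big].
\end{aligned}$$
As $r\to\infty$, this increasing map tends to one that vanishes at 0 and has slope below 1 there. So for some $y\in(0,1)$ and some large $r$, it maps $[0,y]$ into itself. Fix this $r$. Then $y_h\le1$ for all $h$. A selection with more than one link has an $r$-deep root, so
$$\mathbb E\,\#\{P:|P|=m\}\le\zeta^{-m}\qquad(m\ge2).\tag{1}$$

Next, let $\nu(f)$ count the links at most $r$ generations below $f$, including $f$. Iterating the Poisson generating function shows that $A=\mathbb Ee^{\nu}$ is finite. We have $Q(P)\le Q'(P):=|P|+\sum_f\nu(f)$, where $f$ ranges over the links outside $P$ whose parent is in $P$.

For $s>0$, let $u_h=\mathbb E\sum_Ps^{|P|}e^{Q'(P)}$. This time the sum is over all nonempty parent-closed sets in generations $0,\dots,h-1$ with at most one child in each triangle. Then $u_0=0$ and
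$$u_{h+1}=s\exp\big(1+\lambda(A^2+2Au_h-1)\big).$$
For small $s$, every $u_h$ is at most 1. In particular, for selections,
$$\mathbb E\sum_{|P|=m}e^{Q(P)}\le s^{-m}\qquad(m\ge1).\tag{2}$$
By Hölder's inequality, (1) and (2) give $\mathbb E\sum_{|P|=m}e^{\eta Q(P)}\le(\zeta^{1-\eta}s^{\eta})^{-m}$ for $m\ge2$. This is summable for small $\eta$, and (2) covers $m=1$. ∎

**Proof of Theorem 2(a).** Starting from $e$, process all links of generation below a fixed $R$. Under (T1), the explored tree has polylog size. Lemma 2(a) bounds the probability of each such record by $1+o(1)$ times its probability in the random tree, uniformly. So the explored tree converges in total variation to the random tree cut after generation $R$.

By Lemma 2(b), with high probability the exploration is *faithful*: every triangle of $G$ on a processed link is a triangle of the tree. A plan with fewer than $R$ links is then safe in $G$. Conversely, every cover-up contains a plan. So $\min(\mathrm{cost}_t,R)$ converges in distribution to $\min(\kappa,R)$, and Lemma 1 completes the proof. ∎

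An *$\varepsilon$-fan* is the set of links from a node $v$ to a connected set of at least $\varepsilon d$ nodes of $L_v$.

**Lemma 4.** *If $\lambda>\lambda_t$, there is $\varepsilon>0$ such that, with probability at least $a-o(1)$, every cover-up of at most $2d$ links contains an $\varepsilon$-fan.*

*Proof.* Take $r,\eta$ from Lemma 3. Put $\gamma=\eta/(2\lambda^2)$, and take $\varepsilon$ from (T2).

Explore from $e$, declaring $e$ *live*, and handle the live links in the order in which they arise. To handle $f$, process all unprocessed links among $f$ and the $r$ generations below it. This identifies the $k$ binding triangles of $f$. Choose $\max(k-t,0)$ of them and declare one child in each live.

A *run* is a complete finite record together with these choices. Lemma 2(a) applies to each fixed run. In the random tree, runs correspond to finite selections $P$, and process $Q(P)$ links.

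Assume (T1) and (T2). Suppose that $S$ is a cover-up of at most $2d$ links with no $\varepsilon$-fan. Since $S$ is safe, all live links can be chosen in $S$. This gives a run with $Q,|U|\le\sqrt n\,\mathrm{polylog}$.

We claim that this run has $\Delta\le\gamma d$. The *first* links at a node $v$ are the two created when $v$ is discovered, or $e$ if $v$ is an end of $e$. Any other explored link $(v,z)$ has a parent $(v,u)$, with $u$ adjacent to $z$. At most one first link is live, and parents of live links are live. So the other ends of the live links at $v$ form a connected set in $L_v$, and there are fewer than $\varepsilon d$ of them.

From any processed link at $v$, following parents leads to a live or first link at $v$ within $r$ steps. Each step moves the other end along a link of $L_v$. The claim now follows from (T2).

For runs satisfying these bounds, the exponential factor in Lemma 2(a) is at most $e^{(\lambda^2\gamma+o(1))Q}\le e^{\eta Q}$. The probability that $G$ produces such a run with more than $R$ live links is therefore at most
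$$\tau_R=\mathbb E\sum_{R<|P|<\infty}e^{\eta Q(P)}.$$
By Lemma 3, $\tau_R\to0$ as $R\to\infty$.

It remains to exclude short runs. With probability $a_{R+r}-o(1)$, the exploration of all generations below $R+r$ is faithful and finds $e$ to be $(R+r)$-deep. On this event, a run with at most $R$ live links would explore part of that same tree. But for $j\ge r$, a live $(j+1)$-deep link has more than $t$ binding triangles with two $j$-deep children, and hence a live $j$-deep child. This produces at least $R+1$ live links, a contradiction.

So, with probability at least $a-\tau_R-o(1)$, no such $S$ exists. Let $R\to\infty$. ∎

**Proof of Theorem 2(b).** The links at $w$ form a cover-up, so $\mathrm{cost}_t\le2d$ under (T1). Lemma 4 shows that the probability in (b) is at least $a-o(1)$. Part (a) shows that it is at most $a+o(1)$. ∎

## S5 Proof of Theorem 3

Throughout, $t=0$ and $\lambda>\lambda_0$. By Lemma 4, an expensive cover-up of at most $2d$ links gets a foothold in some ego network. We show that it must then take over most of that network. We first treat independent weights.

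Let $L\sim G(k,p)$, where $|k-d|\le d^{2/3}$, and give its links independent copies $\kappa_f$ of $\kappa$. For a node set $X$, let $\partial X$ be the set of links leaving it, and put
$$\mathrm{price}_R(X)=|X|+\sum_{f\in\partial X}\min(\kappa_f,R),\qquad \mathrm{gain}_R(X)=|X|-\sum_{f\in\partial X}\min(\kappa_f,R).$$

**Lemma 5.** *For all $\delta,\varepsilon>0$ there is $R$ such that both of the following hold with probability $1-e^{-\Omega(k)}$.*

*(A) If $X$ contains a connected set of at least $\varepsilon k$ nodes and $\mathrm{price}_R(X)\le3k$, then $|X|\ge(a-\delta)k$ and $\mathrm{price}_R(X)\ge(c-\delta)k$.*

*(B) There are disjoint sets $Y_i$, each with fewer than $R$ nodes and with $\mathrm{gain}_R(Y_i)>0$, such that $\sum_i\mathrm{gain}_R(Y_i)\ge(1-c-\delta)k$.*

The proof uses a thinning argument in the spirit of [15], together with two standard results.

- The largest component of $G(k,\mu/k)$ has size within $\gamma k$ of $\beta k$ with probability $1-e^{-\Omega(k)}$, for fixed $\mu,\gamma>0$ [16]. Here $\beta$ is the largest solution of $\beta=1-e^{-\mu\beta}$. By monotonicity, it is enough that the average degree tends to $\mu$.
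- A martingale with bounded increments and total conditional variance $O(k)$ deviates by $\gamma k$ with probability $e^{-\Omega(k)}$ [17].

*Proof.* For a small $\xi>0$, colour each link of infinite weight *blue* independently with probability $1-\xi$. Let $K$ be the largest blue component. The blue graph is $G(k,(1-\xi)ap)$, and $a=1-e^{-(\lambda a)a}$ with $\lambda a>1$. So, given $\gamma>0$ and for small enough $\xi$, we have $\big||K|/k-a\big|\le\gamma$ with probability $1-e^{-\Omega(k)}$. By Lemma 1(c), we may take $\gamma\le\delta$ so small that $a-\gamma>1/2$ and $\lambda(1-a+\gamma)<1$.

*The network outside $K$.* Condition on such a node set $K$. Since $|K|>k/2$, the conditioning says only that $K$ is connected in blue and that no blue link leaves it. The pairs not inside $K$ therefore remain independent. Those outside $K$ have their original law, and those leaving $K$ are conditioned not to be blue. In particular, $L-K$ is subcritical, and with probability $1-e^{-\Omega(k)}$ all its components have fewer than $\varepsilon k$ nodes.

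For a component $D$ of $L-K$, let $g(D)=\max_{Y\subseteq D}\mathrm{gain}_\infty(Y)$, which lies in $[0,|D|]$. For an integer $M$, put
$$\Gamma=\sum_{|D|\le M}g(D),\qquad\Lambda=\sum_{|D|>M}|D|.$$
Let $k\to\infty$, and then $\gamma,\xi\to0$. The component of a given node outside $K$, with its weights and with its links to $K$ as anchors, converges in total variation to $\mathcal T$.

Write $\Gamma$ and $\Lambda$ as sums, over the nodes outside $K$, of terms in $[0,1]$. This shows that, for $M$ large and $\gamma,\xi$ small,
$$\big|\mathbb E[\Gamma\mid K]-(1-c)k\big|\le\delta k/4,\qquad\mathbb E[\Lambda\mid K]\le\delta k/4.$$

Changing the presence or the weight of one pair changes $\Gamma$ and $\Lambda$ by at most $2M$. Each pair is absent with probability at least $1-p$. The martingales that expose the pairs one at a time thus have bounded increments and total conditional variance $O(M^2k^2p)=O(k)$.

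Hence there is $c_0>0$ such that the following event $\mathcal E$ has probability at least $1-e^{-c_0k}$:

- $|K|\ge(a-\delta)k$;
- all components of $L-K$ have fewer than $\varepsilon k$ nodes;
- $\Gamma\ge(1-c-\delta)k$ and $\Gamma+\Lambda\le(1-c+\delta)k$.

None of $M,\xi,c_0$ depends on $R$. Choose $R>M$ with $3\ln(1/\xi)/R\le c_0/2$. On $\mathcal E$, the sets attaining the positive terms of $\Gamma$ give (B).

*Property (A).* Suppose that $\mathcal E$ holds. Let $X$ contain a connected set of at least $\varepsilon k$ nodes, and assume first that $\partial X$ has no blue link. Then $X$ meets $K$, so it contains $K$.

Let $Y$ be the complement of $X$. For every component $D$ of $L-K$, we have $\mathrm{gain}_R(Y\cap D)\le|D|$. If $|D|\le M<R$, this gain is either negative or equal to $\mathrm{gain}_\infty(Y\cap D)$, so it is at most $g(D)$. Therefore
$$\mathrm{price}_R(X)=k-\sum_D\mathrm{gain}_R(Y\cap D)\ge k-\Gamma-\Lambda\ge(c-\delta)k.$$
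So $X$ satisfies both conclusions of (A).

Now suppose that the weighted graph violates (A). Fix a violating set $X$ before colouring. At most $3k/R$ links of $\partial X$ have infinite weight. With probability at least $\xi^{3k/R}$ none of them is blue, and then $\mathcal E$ must fail. Hence
$$\Pr(\text{(A) fails})\le\xi^{-3k/R}e^{-c_0k}\le e^{-c_0k/2}.\qquad∎$$

**Proof of Theorem 3.** Take $\varepsilon$ from Lemma 4, and apply Lemma 5 with $\delta/2$ and $\varepsilon/2$.

*Transfer to $G$.* Explore around a node $v$, processing all links of generation below $R$. Weight each link of $L_v$ by the smallest size of a plan in its tree, truncated at $R$.

Under (T1), we have $Q,|U|\le\sqrt n\,\mathrm{polylog}$ and $\Delta\le\mathrm{polylog}$. By Lemma 2(a), each such outcome is at most $e^{\mathrm{polylog}}$ times as likely as it is with independent random trees. Properties (A) and (B) depend only on the truncated weights. By Lemmas 1(a) and 5, the probability that (T1) holds and one of them fails is at most $e^{\mathrm{polylog}-\Omega(\sqrt n)}$. So, with high probability, both hold for every $v$, also after conditioning on $e$.

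*Lower bound.* On the event of Lemma 4, any cover-up $S$ with $|S|\le2d$ contains an $\varepsilon$-fan at some node $v$. Let $X=\{u:(v,u)\in S\}$ and $k=|N(v)|$.

Each $f\in\partial X$ forms a triangle with $v$ in which exactly one link at $v$ is in $S$. So $f\in S$, and $S$ contains a plan in the tree of $f$. These trees share no links and avoid $v$. Hence $\mathrm{price}_R(X)\le|S|\le3k$. For large $n$, property (A) gives $|X|\ge(a-\delta)d$ and $|S|\ge(c-\delta)d$.

*Upper bound.* Take $v=w$ and $k=|N(w)|$. Call a link $f$ of $L_w$ *bad* if it lies in a triangle of $L_w$, or if a processed link of its tree lies in a triangle with a link that is not known. The expected number of triangles in $L_w$ is $O(1)$. For outcomes with the size bounds above, Lemma 2(b) bounds the expected number of bad links of the second kind by polylog. So, with high probability, there are $o(d)$ bad links.

Consider a triangle of known links that has a discovered node. Looking at its last discovered node shows that it is a tree triangle. Therefore, if $f$ is not bad, the only triangles on the processed links of its tree are those of that tree and the one formed by $f$ and $w$.

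Take the sets $Y_i$ from (B), and discard those that contain $x$ or have a bad link on their boundary. Each link lies on at most two boundaries and each gain is below $R$, so the total gain falls by $o(d)$. Let $X$ be the complement in $N(w)$ of the union of the remaining sets.

Every $f\in\partial X$ lies on the boundary of a remaining set, which has positive gain and fewer than $R$ nodes. So $f$ is not bad, and its smallest plan $P_f$ has fewer than $R$ links, all of them processed. Put
$$S=\{(w,u):u\in X\}\cup\bigcup_{f\in\partial X}P_f.$$

This set contains $e$. A triangle through $w$ has 0 or 2 links in $S$. Any other triangle meeting $S$ is a tree triangle, and has at least two links in one plan. So $S$ is a cover-up. Summing over the remaining sets,
$$|S|\le k-\sum_i\mathrm{gain}_R(Y_i)\le(c+\delta/2)k+o(d)\le(c+\delta)d.$$

Both assertions of the theorem thus hold with probability at least $a-o(1)$. Since $(c-\delta)d\to\infty$, Theorem 2(a) shows that this probability is at most $a+o(1)$. ∎
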